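# A speed limit on the emergence of sparse attention: sharp plateau laws for smooth Transformers under gradient flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers often stay at chance for a long time before they learn to attend to the few tokens that matter. Existing formulas for the length of this plateau come from small, specially structured models. We prove a lower bound for all smooth softmax Transformers of bounded depth, head count and initial weight norms, at any width, trained end to end by population gradient flow from a zero readout. It applies to tasks whose answer depends jointly on $k$ groups of tokens, with no lower-order cue. The plateau lasts at least a constant times $1/(\rho\kappa)$, where $\rho$ measures how often labels repeat across samples and $\kappa$ is the probability that a branching random walk along untrained attention finds all $k$ groups. For every choice of attention masks, some task and model attain this bound. We then consider $h$-hop associative recall with $N$ rows per table, $B$ copies of every pair and $V$ equally represented answers. Among models of this class whose attention is initially spread over at least $S$ tokens, $2\le S\le N$, the optimal emergence time is $\Theta(\sqrt V\,(NS/B)^h)$.

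---

Many abilities of Transformers appear abruptly during training, at the moment when attention concentrates on a few tokens [1–3]. Zucchet et al. [1] proposed a reason: untrained attention dilutes these tokens, so the learning signal starts out weak. Linearizing a one-head model, they obtained a plateau of order $\sqrt d\,T$, up to a logarithm, for $T$ tokens of dimension $d$, and they computed how repetition shortens it. On associative recall they measured a much steeper dependence on $T$. They hypothesized that coupled attention layers add their exponents, and left the question open.

We turn the dilution argument into a theorem that does not require knowing which circuit the network will find. Unless stated otherwise, models are smooth, have bounded depth, head count and initial norms, start from a zero readout, and follow population gradient flow. Our two main results are:

- **A plateau law for this whole class** (Section 2). On tasks with $k$ jointly relevant groups of tokens and no lower-order cue, emergence takes time $\Omega(1/(\rho\kappa))$, and this cannot be improved for any choice of masks. The dependence on length, dimension and both kinds of repetition found in [1] is the case $k=1$.
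- **The optimal emergence time of balanced multi-hop recall** (Section 3). We give matching upper and lower bounds in context length, number of answers, repetition and attention span. Without a locality bias, each hop adds two to the exponent of the context length.

We also show that cross-sample repetition can lower the exponent from $k$ to $1$ on a parity task, and we give partial extensions to other initializations and optimizers.

## 1 Motivation

**Is the plateau a property of Transformers or of toy models?** Emergence times have been computed by reducing training to a few scalar variables [1, 4–6]. For example, Muşat et al. [5] prove a $\Theta(N^2)$ time for an induction head with three trainable parameters. Such results leave open whether MLPs, extra layers or a well-chosen initialization offer a faster route. Ruling this out requires a bound that covers all of them at once.

**How do coupled attention patterns combine?** The exponent of the number of pairs in associative recall was measured at 2.25 in [1], and at 2.12 and 2.58 on a related task [7]. A value near two could count the two layers of an induction head, or the two tokens it has to read. These explanations make different predictions once several lookups are chained.

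**How much can repetition buy?** In the model of [1], in-context repetition divides the effective length by the number of copies, and cross-sample repetition gains at most $\sqrt d$. We will see that neither rule carries over unchanged to tasks with several relevant tokens.

## 2 A plateau law for smooth Transformers

We introduce the setting (Section 2.1), state the law (Section 2.2), apply it to repetition (Section 2.3), and relax the assumptions on training (Section 2.4). Proofs are in Appendix A.

### 2.1 Models and tasks

**Models.** A Transformer embeds tokens as $z_i^0=Ex_i+p_i$ for $i\le T$ and applies $L$ layers with $H$ heads each:

$$
z_i^\ell=F^\ell\big(z_i^{\ell-1},o_i^{1},\dots,o_i^{H}\big),\qquad 
o_i=\frac{\sum_j P_{ij}\,e^{a_{ij}}\,v(z_j^{\ell-1})}{\sum_j P_{ij}\,e^{a_{ij}}}. \tag{1}
$$

Each head has its own value map $v$, scores $a_{ij}=a_{ij}(z_i^{\ell-1},z_j^{\ell-1})$, and fixed row-stochastic matrix $P$. We call $P$ the *prior*. It is the attention pattern at zero scores, and it encodes causal masks, windows and fixed recency biases.

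The maps $F^\ell$, $v$ and $a_{ij}$ are built from the usual smooth components, including residual connections, layer normalization, GELU or gated MLPs, and rotary embeddings. The *size* of a model is the largest norm of a hidden weight matrix, bias or embedding. Appendix A.1 gives the exact definitions.

The output is $b+Wz(x)$, where $z(x)=z_T^L$ and $b$ is the best constant prediction. The population loss $\mathcal L$ is the squared error with $\|y\|\le1$, or the cross-entropy with one-hot $y$. Its value at $W=0$ is the chance level $\mathcal L_0$. The readout $W$ and hidden parameters $\phi$ form $\theta=(W,\phi)$, which follows $\dot\theta=-\nabla\mathcal L$. For $0<\varepsilon<1/4$, the emergence time $t_\varepsilon$ is the first time at which $\mathcal L\le\mathcal L_0-\varepsilon$.

**Tasks.** We consider tasks in which changing any one of $k$ groups of tokens exchanges the answer with an uninformative decoy.

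**Definition.** A task has $k$ *switches* if its examples can be generated as follows.

1. Draw disjoint sets $I_1,\dots,I_k\subseteq[T]$, two sequences $x^0,x^1$ and two labels $y^0,y^1$. The pair of labels is independent of $I=(I_1,\dots,I_k)$.
2. Draw an independent uniform $s\in\{0,1\}^k$. The input $x=x(s)$ equals $x^1$ on each $I_j$ with $s_j=1$, and equals $x^0$ elsewhere.
3. The label $y$ is $y^0$ if $|s|=\sum_js_j$ is even and $y^1$ otherwise. The other label is the *decoy* $y'$, and it must satisfy $\mathbb E[y'\mid x]=\mathbb E y$.

**Two statistics.** The first depends only on the law of the label:

$$
\rho=\sup_{\|g\|\le 1}\ \|\mathbb E[y\,g^\top]\|_F\le 1,
$$

where $g$ ranges over random vectors of any dimension. For classes with frequencies $\pi_c$, we have $\rho^2=\sum_c\pi_c^2$, the probability that two samples share a label.

The second depends only on the priors and on where the relevant tokens lie. Place $k$ walkers in one group at position $T$, above the last layer. To cross a layer downward, each group splits according to a uniformly random partition. Each new group then independently stays in place or follows one of the $H$ heads, with equal probabilities. Following a head from $i$ means jumping to $j$ with probability $P_{ij}$. Groups never merge. The *reach* is

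$$
\kappa(I)=\Pr[\text{walker } j \text{ ends in } I_j \text{ for all } j],\qquad \kappa=\mathbb E\,\kappa(I).
$$

We assume $\rho\kappa>0$. Throughout, $c$ and $C$ are positive constants that depend on $k$, $L$, $H$, the size bound $R$, the activation and the number of operations per layer. They do not depend on the width, the vocabulary, the priors or $T$. Subscripts indicate further dependencies.

### 2.2 Reach and label repetition set the shortest possible plateau

**Theorem 1.**

(a) *Train a Transformer of initial size at most $R$ by gradient flow from $W=0$, on a task with $k$ switches. Then*

$$
\mathcal L_0-\mathcal L(\theta_t)\le C(\rho\kappa)^2\,t\quad\text{for all } t\le \frac{c}{\rho\kappa}.
$$

*In particular, $t_\varepsilon\ge c\,\varepsilon/(\rho\kappa)$.*

(b) *Take any priors, any fixed disjoint sets $I_1,\dots,I_k$ of positive reach, and any $d\ge1$. There is a regression task with these switches and $\rho=d^{-1/2}$, and a Transformer as in (a) with these priors, whose loss is at most $\varepsilon$ by time $2/(\sqrt\varepsilon\,\rho\kappa)$. Its initial size and number of operations per layer depend only on $k$ and $H$.*

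The proof of (a) has three steps. The joint effect of $k$ groups of tokens on a bounded Transformer is at most $C\kappa(I)$. The switches make this the only effect that correlates with the label, so no model near the initialization beats chance by more than $C\rho\kappa$. Finally, gradient flow cannot travel a unit distance in time $t$ without lowering the loss by $1/t$.

The hidden weights need not be random. The bound holds even if they were chosen with full knowledge of the task, provided their size is at most $R$.

If the $I_j$ are uniformly random disjoint sets of sizes $B_j$, then for *any* priors

$$
\kappa\le\frac{B_1\cdots B_k}{T(T-1)\cdots(T-k+1)},
$$

because the walk is independent of the sets. Each jointly required group therefore multiplies the lower bound by about $T/B_j$.

### 2.3 Repetition can change both the prefactor and the exponent

**One relevant token.** Consider the single-location regression task of [1], with tokens uniform on the unit sphere of $\mathbb R^d$ and an orthogonal target matrix. The relevant token occupies $B$ random flagged positions, and with probability $p$ it equals a fixed repeated token.

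Drawing this token twice independently gives one switch, with $\kappa=B/T$. Bessel's inequality gives $\rho\le p+(1-p)/\sqrt d$. Hence every model covered by Theorem 1 satisfies

$$
t_\varepsilon\ \ge\ c\,\varepsilon\,\frac{\sqrt d\;T}{B\sqrt{p^2d+(1-p)^2}} .
$$

These are the scaling factors obtained in [1] for one positional head. Trainable embeddings, MLPs and any fixed number of additional layers cannot improve on them.

**Several relevant tokens.** Repetition can also destroy the switches, and its benefit is then much larger. Let the context be $k$ blocks of $n$ independent uniform signs, followed by a blank query. The label is the product of $k$ tokens at fixed positions, one in each block. To add repetition, overwrite each sign, relevant or not, by $+1$ independently with probability $p$ before computing the label. We use the squared loss and the $k$-head version of the model of [1],

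$$
w\prod_{j=1}^k\sum_{i=1}^n\operatorname{softmax}(a^j)_i\,x_{j,i}, \tag{2}
$$

with $w$ and all scores trained by gradient flow from zero.

**Theorem 2.** *For $p=0$, every model as in Theorem 1(a) whose prior entries are at most $1/n$, including (2), has $t_\varepsilon\ge c\,\varepsilon\, n^k$.*

*Now fix $p\in(0,1)$, $k$ and $\varepsilon$, train (2) with repetition, and let $n\to\infty$. Its loss on data without repetition exceeds $\frac12-\varepsilon$ until time $(1-o(1))t_*$ and is below $\varepsilon$ from time $(1+o(1))t_*$ on, where*

$$
t_*=\frac{n}{(1-p^2)\,p^{2k-2}} .
$$

Biased inputs are known to make parities easier [8, 9]. What Theorem 2 adds is a comparison between data and design. Repeating one token gains a factor of order at least $n^{k-1}$ over every such Transformer trained on diverse data.

### 2.4 Parts of the law extend to other initializations and optimizers

**Nonzero readouts.** We say that scores are *linearly bounded* if $|a_{ij}|$ is at most a fixed multiple of the size, for all parameters and inputs. Examples are a merged key–query matrix acting on normalized states, and normalized keys and queries with a trainable temperature.

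**Theorem 3.** *Consider a task with $k$ switches and $\gamma=\rho\kappa\le c$. Suppose the scores are linearly bounded, and the initial size and $\|W(0)\|_F$ are at most $R$. Then gradient flow satisfies $\mathcal L(\theta_t)\ge\mathcal L_0-\delta$ for all $t\le1/\delta$, where*

$$
\delta=\gamma\,e^{C\sqrt{\log(1/\gamma)}}=\gamma^{1-o(1)}.
$$

**Arbitrary optimizers.** An adaptive optimizer can rescale a small gradient, so Theorem 1 does not apply to it. Rescaling does not help against noise, however. Let an arbitrary algorithm repeatedly choose parameters and observe the gradient on one fresh example, plus $\mathcal N(0,\sigma^2\mathrm{Id})$ noise with $\sigma>0$. Stop it when it first proposes parameters whose size or $\|W\|_{\rm op}$ exceeds $R$. Its *record* consists of all its proposals and observations.

**Theorem 4.** *On a task with $k$ switches, replacing all labels by their decoys changes the law of the record of the first $n$ steps by at most $C_\sigma\sqrt{n\,\mathbb E[\kappa(I)^2]}$ in total variation.*

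For one-hot labels, decoys are independent of the input. With uniform priors and groups of at most $B$ tokens that avoid position $T$, we have $\kappa(I)\le(B/T)^k$. For $o((T/B)^{2k})$ examples, no progress measure computed from the record can then tell real labels from random ones. The optimizer may leave the bounded region earlier, but it would do so with nearly the same probability on random labels.

## 3 The optimal emergence time of in-context recall

### 3.1 The multi-hop associative recall task

Let $N=nB$, and let $V\ge2$ divide $n$. For each example, draw independent uniform permutations $\pi_1,\dots,\pi_{h-1}$ of $[n]$. Also draw a uniform map $\pi_h$ from $[n]$ to $V$ answers that takes each answer equally often.

The context consists of $h$ consecutive tables. Table $r$ has $N$ rows in uniformly random order, namely $B$ copies of each pair $(a,\pi_r(a))$. A row is two tokens, a key followed by its value. The last token is a query $q\in[n]$, drawn independently from an arbitrary distribution, so $T=2Nh+1$. The label is $\pi_h\circ\cdots\circ\pi_1(q)$, and the loss is the cross-entropy, with $\mathcal L_0=\log V$.

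For $h=B=1$ and $V=N$, this is the task of [1] with as many pairs as tokens. For $B>1$ we repeat every pair, whereas [1] repeats only the queried one, which lets frequency reveal the answer.

A Transformer has *span at least $S$* if all its prior entries are at most $1/S$. Unmasked attention has span at least $N$.

### 3.2 Without a locality bias, each hop adds two to the exponent

**Theorem 5.** *Fix $h$, let $2\le S\le N$, and put*

$$
\tau=\sqrt V\left(\frac{NS}{B}\right)^{h}.
$$

(a) *Every Transformer of span at least $S$ and initial size at most $R$, trained by gradient flow from $W=0$, has $t_\varepsilon\ge c\,\varepsilon\,\tau$. If instead every prior is the standard causal one, $P_{ij}=\mathbf 1[j\le i]/i$, then*

$$
t_\varepsilon\ge c\,\varepsilon\,\sqrt V\,(N^2/B)^h/(\log N)^L .
$$

(b) *There is a Transformer with $h+1$ masked one-head layers, span at least $S$, bounded initial size and zero initial readout whose loss is at most $\varepsilon$ by time $C_\varepsilon\tau$. Its loss lies between $\varepsilon$ and $\mathcal L_0-\varepsilon$ for a time at most $C_\varepsilon(\log\tau+V\log V)$, which is $o(\tau)$ as $\tau\to\infty$.*

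The proof is in Appendix B, and $k=2h$ in the constants. The theorem has four consequences for the optimal time in this class.

**Exponents add over tokens.** For $h=B=1$ and $S=N$, the optimal time is $\sqrt V N^2$. This confirms the additivity hypothesis of [1] for induction heads in our setting. Their fit $V^{0.79}N^{2.25}$ is of similar shape, though it was obtained with Adam and larger vocabularies. For $h\ge2$, the exponent $2h$ exceeds the $h+1$ layers of the optimal model. The previous-token head is used once per hop, and each use costs a factor $N$.

**In-context repetition gains $B^h$.** Replacing $N$ by $N/B$ would predict $B^{2h}$. Copies make the right row easier to find, but they do not help a value find its own key.

**Repeating queries does not change the order.** Both bounds hold for every query distribution.

**Locality halves the exponent.** Allowing heads of constant span reduces $N^{2h}$ to $N^h$.

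## 4 Discussion

**Connection with other theoretical work.** Earlier analyses follow the training of particular architectures [1, 4–6, 10, 11]. The closest to Theorem 5 are the $\Theta(N^2)$ law of [5] and the result of Musat et al. [12] that the gradient on an induction circuit is proportional to burstiness. Our matching model is a multi-hop relative of the reduced models in [4, 5]. We know of no earlier lower bound on the recall plateau that is uniform over architectures. Statistical-query and gradient-variance bounds [13, 14] are uniform over architectures, but they rely on a large hidden family of targets and on inexact gradients. Theorems 1 and 5 concern one known target and exact gradients.

Our tools have several precedents. Hahn [15] showed that one token has influence $O(1/T)$ on a bounded softmax Transformer, and Hahn and Rofin [16] connected sensitivity to the loss landscape. Limmer et al. [17] estimate higher derivatives of Transformers. In graph networks, first and second derivatives have been related to walks [18, 19], and Lemma 1 extends this idea to all orders. Deducing slow motion from a small energy budget is classical [20], and related speed limits have been applied to deep learning [21]. The comparison with random labels in Theorem 4 follows Abbe and Sandon [22].

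**What do the results leave out?** The constants grow quickly with depth and size, and in the standard parametrization size grows with width. The theorems therefore identify exponents and do not predict step counts. They concern the loss, and say nothing about top-1 accuracy. Smoothness is needed for Lemma 1, since $\mathrm{ReLU}((s_1+s_2-1)/T)$ has a mixed difference of order $1/T$. The matching models train only the readout and a few scalars, and we do not claim that a randomly initialized network is as fast.

**What happens after the first plateau?** Natural data contain lower-order cues, and Theorem 2 shows that such cues can shorten a plateau dramatically. Describing a whole sequence of plateaus would require controlling how the attention learned in one stage changes the reach of the next. We leave this open, along with the behavior of Adam under minibatch noise alone.

# Appendix

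## A Proofs of the general results

### A.1 Assumptions

**Asm. 1: Smooth components.** Each of $F^\ell$, $v$ and $a_{ij}$ is a circuit of at most $M$ vector operations of the following kinds:

- affine maps, sums and concatenations;
- coordinatewise, inner and scalar–vector products;
- a fixed coordinatewise activation that vanishes at $0$ and has bounded derivatives of each positive order;
- the normalization $u\mapsto u/\sqrt{1+\|u\|^2}$.

Layer normalization with a positive stabilizer is the last map composed with affine maps.

**Asm. 2: Size.** Tokens are vectors of norm at most $2$. The size is the largest of $2$, the operator norms of the matrices in these circuits, the norms of their biases, the norms $\|p_i\|$, and the norms $\|Ex\|$ over tokens $x$.

**Asm. 3: Parametrization.** The hidden weights are affine functions of $\phi$. A unit change of $\phi$ changes each of them by at most $2$ in the norms above. This holds if $\phi$ lists all their entries. It also allows frozen weights, shared weights and trainable scalar gains.

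**Asm. 4: Loss.** Up to a constant, $\mathcal L=\mathbb E[\Psi(f)-\langle y,f\rangle]$ with $f=b+Wz(x)$. Here $\Psi$ is $\frac12\|\cdot\|^2$ or log-sum-exp, and $b$ is fixed with $\nabla\Psi(b)=\mathbb Ey$. A trainable output bias is a constant coordinate of $z$.

### A.2 Token interactions are bounded by the reach

Fix disjoint sets $I_j$ and sequences $x^0,x^1$. For $A\subseteq[k]$, let $\kappa_\ell(i,A)$ be the probability that a group $A$, started at position $i$ above layer $\ell$, ends with each of its walkers in its own set. Thus $\kappa(I)=\kappa_L(T,[k])$ and $\kappa_\ell(i,\emptyset)=1$.

Let $Q^\ell$ be the average of the identity and the $H$ priors of layer $\ell$, and put $m_\ell(i,A)=\sum_jQ^\ell_{ij}\kappa_{\ell-1}(j,A)$. Then

$$
\kappa_0(i,A)=\prod_{j\in A}\mathbf 1[i\in I_j],\qquad 
\kappa_\ell(i,A)=\operatorname*{avg}_{\mathcal P}\prod_{A'\in\mathcal P}m_\ell(i,A'), \tag{3}
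$$

where $\mathcal P$ ranges over the partitions of $A$. For disjoint $A$ and $A'$,

$$
m_\ell(i,A)\le C_k\,\kappa_\ell(i,A),\qquad \kappa_\ell(i,A)\,\kappa_\ell(i,A')\le C_k\,\kappa_\ell(i,A\cup A'), \tag{4}
$$

with $C_k$ depending only on $k$. The first inequality keeps only the trivial partition. The second holds because partitions of $A$ and $A'$ combine injectively into partitions of the union.

We will also use the following *last-jump argument*. Condition on all partitions and head choices, which are drawn independently of the positions, and reveal the jumps in order. Walkers that end at distinct positions other than $T$ have distinct last jumps. So if the $I_j$ avoid $T$ and each row of each prior gives each $I_j$ mass at most $q$, then $\kappa(I)\le q^k$.

Extend $x(s)$ to $s\in[0,1]^k$ by $x_i(s)=(1-s_j)x^0_i+s_jx_i^1$ for $i\in I_j$. Write $\partial_A=\prod_{j\in A}\partial_{s_j}$, and for a smooth function $u$ of $s$ put

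$$
\Delta u=2^{-k}\sum_{s\in\{0,1\}^k}(-1)^{|s|}u(s)=(-2)^{-k}\int_{[0,1]^k}\partial_{[k]}u\,ds .
$$

**Lemma 1.** *Suppose the size is at most $R$ and $|a_{ij}|\le\Lambda$ along the interpolation. For every nonempty $A$,*

$$
\|\partial_Az_i^\ell\|\le K\kappa_\ell(i,A),\qquad K=(Re^{\Lambda})^{C_0},
$$

*where $C_0$ depends only on $k,L,H,M$ and the activation. In particular, $\|\Delta z\|\le K\kappa(I)$. The same bounds hold for the derivative of $z_i^\ell$ along any unit direction of $\phi$. One can always take $\Lambda=R^{C_0}$.*

*Proof.* On a ball of radius $r$, each operation in Asm. 1 and its derivatives up to order $k+1$ are bounded by a polynomial in $r$ and $R$. The polynomial does not depend on the dimension, because $\|u\odot u'\|\le\|u\|\|u'\|$. Attention outputs are convex combinations of values. Hence all states and scores are at most $R^{O(1)}$.

Put $G_{ij}=e^{a_{ij}}\,(v(z_j^{\ell-1}),1)$. A layer has the form

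$$
z_i^\ell=\tilde F\Big(z_i^{\ell-1},\Big(\sum_jP_{ij}\,G_{ij}(z_i^{\ell-1},z_j^{\ell-1})\Big)_{\text{heads}}\Big), \tag{5}
$$

where $\tilde F$ divides by denominators that are at least $e^{-\Lambda}$ and then applies $F^\ell$. Write $\lesssim$ for inequality up to a factor $(Re^\Lambda)^{O(1)}$. At the points visited, the derivatives of $G_{ij}$ and $\tilde F$ up to order $k+1$ are $\lesssim1$. For any such map $\Phi$, the Faà di Bruno formula gives

$$
\|\partial_A\Phi(u)\|\lesssim\sum_{\mathcal P}\prod_{A'\in\mathcal P}\|\partial_{A'}u\|. \tag{6}
$$

We induct on $\ell$. The derivative $\partial_Az_i^0$ vanishes unless $A=\{j\}$ and $i\in I_j$, in which case its norm is at most $2R$. For the inductive step, (6) and (4) give

$$
\|\partial_AG_{ij}\|\lesssim\sum_{A'\subseteq A}\kappa_{\ell-1}(i,A')\,\kappa_{\ell-1}(j,A\setminus A').
$$

Both the identity and $P$ are entrywise at most $(H+1)Q^\ell$. Therefore

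$$
\Big\|\partial_A\sum_jP_{ij}G_{ij}\Big\|\lesssim\sum_{A'\subseteq A}m_\ell(i,A')\,m_\ell(i,A\setminus A')\lesssim\kappa_\ell(i,A),
$$

and likewise $\|\partial_Az_i^{\ell-1}\|\lesssim\kappa_\ell(i,A)$. Applying (6) and (4) to $\tilde F$ completes the step.

Finally, differentiate (5) along a unit direction of $\phi$. The pairs formed by the states and their derivatives again satisfy a recursion of the form (5). By Asm. 3, its maps have derivatives $\lesssim1$ up to order $k$, and its initial states are affine in the tokens with bounded slopes. The same induction applies. ∎

### A.3 Weak interactions force a long plateau

Let $\Sigma(\phi)=\mathbb E[(y-\mathbb Ey)\,z(x)^\top]$. Convexity of $\Psi$ and $\nabla\Psi(b)=\mathbb Ey$ give

$$
\mathcal L_0-\mathcal L(\theta)\le\langle W,\Sigma(\phi)\rangle\le\|W\|_F\,\|\Sigma(\phi)\|_F. \tag{7}
$$

**Lemma 2.** *On a task with $k$ switches, $\|\Sigma(\phi)\|_F\le2K\rho\kappa$.*

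*Proof.* Since $\mathbb E[y'\mid x]=\mathbb Ey$ and $y-y'=(-1)^{|s|}(y^0-y^1)$, averaging over $s$ gives

$$
\Sigma=\mathbb E[(y-y')z^\top]=\mathbb E[(y^0-y^1)(\Delta z)^\top]=2\,\mathbb E\big[y\,((-1)^{|s|}\Delta z)^\top\big].
$$

Conditioning on $I$ does not change the law of $y$, and $\|\Delta z\|\le K\kappa(I)$. The conditional expectation therefore has norm at most $\rho K\kappa(I)$. Now average over $I$. ∎

**Proof of Theorem 1(a).** In the unit ball around $\theta_0$, the size is at most $R+2$, so $\|\Sigma\|_F\le\Gamma:=C\rho\kappa$. Also $\|W\|_F\le\|\theta-\theta_0\|$. Until the flow leaves this ball, Cauchy–Schwarz and (7) give

$$
\|\theta_t-\theta_0\|^2\le t\int_0^t\|\dot\theta\|^2=t\,(\mathcal L_0-\mathcal L(\theta_t))\le t\,\Gamma\,\|\theta_t-\theta_0\|.
$$

Thus $\|\theta_t-\theta_0\|\le\Gamma t$. The flow stays in the ball up to time $1/\Gamma$, and during that time $\mathcal L_0-\mathcal L(\theta_t)\le\Gamma^2t$. The bound on $t_\varepsilon$ follows because $\Gamma\le C$. ∎

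The same proof covers discrete updates of length at most one that each lower the loss by at least $\|\theta_{m+1}-\theta_m\|^2/(2\eta_m)$, with time $t=\sum_m\eta_m$. One uses the ball of radius two and loses a factor two in the display.

**Proof of Theorem 1(b).** Let $\xi_1$ be uniform on the unit sphere of $\mathbb R^d$, let $\xi_2,\dots,\xi_k$ be uniform signs, all independent, and let $y=\xi_1\cdots\xi_k$. Tokens in $I_j$ carry $\xi_j$ in a block of coordinates reserved for $j$, and all other entries are zero. Bessel's inequality gives $\rho\le d^{-1/2}$, with equality for $g=y$.

To obtain switches, toss a fair coin. On heads, $x^1$ negates every $\xi_j$ and $y^1=-y^0$. On tails, $(x^1,y^1)=(x^0,y^0)$. The coin is independent of $x(s)$, so $\mathbb E[y'\mid x]=0$.

Take all scores zero and all value maps equal to the identity. Give the state one block for each nonempty $A\subseteq[k]$. Recursion (3) uses only averages under the priors, sums and products. So a Transformer of bounded size can store $\kappa_\ell(i,A)\prod_{j\in A}\xi_j$ in block $A$ of $z_i^\ell$. Let its last layer output block $[k]$ times two gains $c_1,c_2$, initialized at $1$. These gains are its only trainable hidden parameters, and $z(x)=c_1c_2\kappa y$.

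By isotropy, $W=w\,\mathrm{Id}/\sqrt d$ throughout training, and $\mathcal L=\frac12(1-\rho\kappa wc_1c_2)^2$. The flow conserves $c_1^2-w^2=c_2^2-w^2=1$. While $\mathcal L\ge\varepsilon$, we thus have $\dot w\ge\sqrt{2\varepsilon}\,\rho\kappa\,(1+w^2)$. Since $\arctan w<\pi/2$, this lasts less than $2/(\sqrt\varepsilon\rho\kappa)$. ∎

### A.4 Dynamics with cross-sample repetition

**Proof of Theorem 2.** For $p=0$, the coin construction above gives $k$ singleton switches. The last-jump argument gives $\kappa\le n^{-k}$, so Theorem 1(a) applies.

Now let $p>0$. Implicit constants may depend on $p$ and $k$. By symmetry, all heads give the same weight $\alpha$ to their relevant token and share the rest equally. Put

$$
\nu=\tfrac1{n-1},\qquad \tilde\alpha=\alpha-\nu(1-\alpha),
$$

$$
A=p^2+(1-p^2)\alpha,\qquad D=p^2+(1-p^2)\big(\alpha^2+\nu(1-\alpha)^2\big).
$$

The training loss is $\mathcal L=\frac12(1-2wA^k+w^2D^k)$, and the test loss is the same expression with $p=0$. The gradients of the scores of one head sum to zero, so the full flow reduces to

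$$
\dot w=A^k-wD^k,\qquad 
\dot\alpha=(1+\nu)(1-p^2)\,\alpha^2(1-\alpha)^2\,w\,\big(A^{k-1}-wD^{k-1}\tilde\alpha\big),
$$

with $w(0)=0$ and $\alpha(0)=1/n$. Since $p^2\le A,D\le1$, we have $0<w\le p^{-2k}$ for $t>0$.

*The plateau.* Fix a small $\delta>0$ and take $n>1/\delta$. Whenever $t>0$ and $\alpha\le\delta$, we have $\dot\alpha>0$. So $\alpha$ increases until it reaches $\delta$ and never falls below $\delta$ afterwards. During this phase $\dot w=p^{2k}(1-w)+O(\delta)$, and therefore

$$
-\frac{d}{dt}\frac1\alpha=(1-p^2)\,p^{2k-2}\Big(1+O\big(\delta+e^{-p^{2k}t}\big)\Big).
$$

The phase ends at time $(1+O(\delta))t_*+O(1/\delta)$. Until then the test loss is at least $\frac12-p^{-2k}\delta$.

*The transition.* Afterwards, $(\alpha,w,\nu)$ lies in the compact set $[\delta,1]\times[0,p^{-2k}]\times[0,1]$. There the dissipation

$$
-\dot{\mathcal L}=(A^k-wD^k)^2+k(1+\nu)\big[(1-p^2)\alpha(1-\alpha)\,w\,(A^{k-1}-wD^{k-1}\tilde\alpha)\big]^2
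$$

is continuous. It vanishes only if $w=(A/D)^k$ and either $\alpha=1$ or $D=A\tilde\alpha$. Since $D-A\tilde\alpha\ge p^2(1-\alpha)$, this forces $\alpha=w=1$.

The training loss also vanishes exactly at $\alpha=w=1$, because $D>A^2$ for $\alpha<1$. The test loss vanishes there too. By compactness, there is an $\varepsilon'>0$ such that $\mathcal L\le\varepsilon'$ implies test loss below $\varepsilon$, and the dissipation is bounded away from zero on $\{\mathcal L\ge\varepsilon'\}$. So $\mathcal L$ falls below $\varepsilon'$ within a time bounded independently of $n$, and stays there. Let $n\to\infty$ and then $\delta\to0$. ∎

### A.5 Nonzero readouts

**Proof of Theorem 3.** Put $D(t)=\mathcal L(\theta_t)-\mathcal L_0$. The loss is convex in $W$ and equals $\mathcal L_0$ at $W=0$, so

$$
\frac{d}{dt}\tfrac12\|W\|_F^2=-\langle W,\nabla_W\mathcal L\rangle\le-D.
$$

Hence $\int_0^tD\le R^2/2$. Also $D(0)\le C$, since $Wz$ is initially bounded and the Hessian of $\Psi$ has norm at most one. Integrating by parts,

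$$
\int_0^t(1+u)\|\dot\theta_u\|^2du=D(0)+\int_0^tD-(1+t)D(t)\le C_1-(1+t)D(t)
$$

for a constant $C_1$. By Cauchy–Schwarz,

$$
\|\theta_t-\theta_0\|^2\le\log(1+t)\,\big(C_1-(1+t)D(t)\big). \tag{8}
$$

Let $r^2=(C_1+3)\log(2/\gamma)$. In the ball of radius $r$ around $\theta_0$, the size is at most $R+2r$ and $\|W\|_F\le R+r$. Linearly bounded scores give $K\le e^{Cr}$, where $C$ now also depends on the multiple in their definition. By (7) and Lemma 2, $D\ge-\delta$ in this ball, with $\delta$ as in the statement.

For small $\gamma$ we have $\gamma\le\delta\le1$. If the flow first reached the boundary at a time $t\le1/\delta$, then (8) would give $r^2\le(C_1+2)\log(2/\gamma)$, a contradiction. ∎

### A.6 Arbitrary optimizers

**Proof of Theorem 4.** Fix parameters in the bounded region, and condition on $I,x^0,x^1,y^0,y^1$. For $e\in\{0,1\}$, let $g_e(s)$ be the gradient on the example $(x(s),y^e)$. Its component along a unit direction $(W',\phi')$ is

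$$
\langle\nabla\Psi(b+Wz)-y^e,\ W'z+W\partial_{\phi'}z\rangle .
$$

This is a function of $(z,\partial_{\phi'}z)$ with dimension-free derivative bounds. For log-sum-exp, this holds because its derivatives are cumulants under the softmax distribution. Lemma 1, (6) and (4) give $\|\partial_Ag_e\|\le C\kappa_L(T,A)$ for nonempty $A$.

Let $\varphi$ be the noise density. Let $\mu$ and $\mu'$ be the densities of the observation under true and decoy labels, averaged over $s$. Then

$$
\mu-\mu'=\sum_e(-1)^e\Delta\big[\varphi(\cdot-g_e)\big],\qquad \mu+\mu'\ge2^{-k}\varphi(\cdot-g_e(0))\quad\text{for both } e .
$$

For a standard Gaussian $\xi$, put $\Phi(u)=e^{\langle u,\xi\rangle-\|u\|^2/2}\in L^2$. Since $\langle\Phi(u),\Phi(u')\rangle=e^{\langle u,u'\rangle}$, the derivatives of $\Phi$ have dimension-free bounds on bounded sets. With $u_e(s)=(g_e(s)-g_e(0))/\sigma$, inequalities (6) and (4) yield

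$$
\int(\sqrt\mu-\sqrt{\mu'})^2\le\int\frac{(\mu-\mu')^2}{\mu+\mu'}\le2^{k+1}\sum_e\|\Delta\Phi(u_e)\|_{L^2}^2\le C_\sigma\kappa(I)^2 .
$$

The left side is jointly convex, so we can remove the conditioning. Whatever the history, the two laws of the next observation thus have Hellinger affinity at least $1-\eta$, where $\eta=\min(1,C_\sigma\mathbb E[\kappa(I)^2])$. By induction, the laws of the records have affinity at least $(1-\eta)^n$. Their total variation distance is at most $\sqrt{1-(1-\eta)^{2n}}\le\sqrt{2n\eta}$. ∎

## B Proofs for the associative recall task

### B.1 The signal is linear in the number of copies per hop

In each table $r$, independently choose two distinct rows uniformly at random. Let $I_{2r-1}$ be their two key positions and $I_{2r}$ their two value positions. Let $\kappa$ be the mean reach of these $2h$ sets.

**Lemma 3.** *On the recall task, $\|\Sigma(\phi)\|_F\le2KB^h\kappa/\sqrt V$.*

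*Proof.* Draw an independent uniform $q'\in[n]$, and let $y'$ be its answer. Given $x$, $y'$ is uniform, so $\Sigma=\mathbb E[(y-y')z^\top]$. The case $q'=q$ contributes nothing.

Fix $q\ne q'$ and the maps. In table $r$, the chains from $q$ and $q'$ use pairs $(a,b)$ and $(a',b')$ with $a\neq a'$. Their copies form $B$ couples of rows. To *cross* a couple is to replace it by $(a,b')$ and $(a',b)$. For $m\in\{0,\dots,B\}^h$, let $\bar z(m)$ be the mean of $z$ over row orders after crossing $m_r$ couples in table $r$.

Crossing all couples in a given set of tables leaves unchanged the two keys visited in each table. It is therefore an involution on the maps, and it preserves their uniform law. It exchanges $y$ and $y'$ once per crossed table. Averaging over these involutions gives $\Sigma=\mathbb E[(y-y')Z^\top]$, where $Z=0$ if $q=q'$ and otherwise

$$
Z=2^{-h}\sum_{e\in\{0,1\}^h}(-1)^{|e|}\,\bar z(Be)
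=\sum_{m\in\{0,\dots,B-1\}^h}2^{-h}\sum_{e\in\{0,1\}^h}(-1)^{|e|}\,\bar z(m+e).
$$

The second equality is telescoping in each coordinate.

Fix $m$ and mark one uncrossed couple in each table. The marked positions have the law of $I$. Let switch $j$ exchange the two tokens in $I_j$. In table $r$, either switch alone crosses the marked couple, and both together just exchange its two rows. Since the row order is uniform,

$$
\mathbb E\,z(x(s))=\bar z(m+e),\qquad e_r=s_{2r-1}+s_{2r}\bmod 2 .
$$

The term of $Z$ indexed by $m$ is thus $\mathbb E\,\Delta z$, which has norm at most $K\kappa$ by Lemma 1. So $\|Z\|\le KB^h\kappa$. Both $y$ and $y'$ are uniform one-hot vectors, for which $\rho=V^{-1/2}$. ∎

### B.2 The reach of the recall task

Let $\mathcal E_r$ be the event that walkers $2r-1$ and $2r$ end on the key and the value of one row of table $r$. Given the walk, these two walkers lie in their sets with probability $2/N$ on $\mathcal E_r$, and with probability at most $2/(N(N-1))$ otherwise. Tables are independent, so

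$$
\kappa\le\Big(\frac2N\Big)^h\sum_{J\subseteq[h]}\frac{\Pr[\bigcap_{r\in J}\mathcal E_r]}{(N-1)^{h-|J|}} . \tag{9}
$$

**Span at least $S$.** Condition on the partitions and head choices. On $\bigcap_{r\in J}\mathcal E_r$, the $2|J|$ walkers concerned have distinct last jumps. For each $r\in J$, the later of its two last jumps must hit one position determined by the earlier. Hence $\Pr[\bigcap_{r\in J}\mathcal E_r]\le S^{-|J|}$, and (9) gives

$$
\kappa\le\Big(\frac2N\Big)^h\Big(\frac1S+\frac1{N-1}\Big)^h\le\Big(\frac{6}{NS}\Big)^h .
$$

**Causal priors.** Under the same conditioning, first reveal the jumps that start outside table 1. For those that land inside it, record only that fact. This determines $\mathcal E_r$ for $r\ge2$. Each position prescribed by one of these events is hit with probability at most $1/(2N)$.

Given this information, each group entering table 1 lands uniformly in it, as if it had jumped from position $2N$. A causal jump from a position at most $2N$ multiplies the expected inverse position by at most $1+\log 2N$. If $\mathcal E_1$ is still possible, the landing point $X$ of the earlier of its two last jumps therefore satisfies $\mathbb E[1/X]\le(1+\log2N)^L/(2N)$. The later jump must hit a prescribed neighbor of $X$, which has probability at most $2/X$. Thus $\Pr[\bigcap_{r\in J}\mathcal E_r]\le(1+\log2N)^LN^{-|J|}$, and (9) gives

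$$
\kappa\le(1+\log 2N)^L\,(6/N^2)^h .
$$

**Proof of Theorem 5(a).** The proof of Theorem 1(a) uses only a bound $\|\Sigma\|_F\le\Gamma\le C$ on the unit ball. Lemma 3 and the two estimates above supply it, with $\Gamma=C/\tau$ and $\Gamma=C(\log N)^L(B/N^2)^h/\sqrt V$ respectively. ∎

### B.3 A model that attains the bound

**Construction.** Embed each key or intermediate value $a$ as the centered one-hot vector $\bar e_a=e_a-\mathbf 1/n$. Embed answers likewise in $\mathbb R^V$. The state has three blocks: the token embedding, a copied key, and a pointer initialized to the token embedding.

In the first layer, the prior of a value position gives weight $1/S$ to the preceding key and spreads the rest evenly over the other keys of its table. The score is $\beta_0\mathbf 1[j=i-1]$. The head averages token embeddings into the copied-key block.

In layer $r+1$, the prior of the query is uniform on the values of table $r$. The score is $\beta_r$ times the inner product of the pointer at $i$ and the copied key at $j$. The head averages token embeddings, and its output replaces the pointer.

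All other prior rows are uniform, so every prior entry is at most $1/S$. The feature $z(x)$ is the final pointer. We train $W\in\mathbb R^{V\times V}$ from zero and $\beta=(\beta_0,\dots,\beta_h)$ from $(1,\dots,1)$.

**Reduced dynamics.** The centered keys of a table sum to zero, and so do its centered values. The copied key in a row with key $a$ is therefore $\lambda\bar e_a$, and the pointer after $r$ hops is $g_r$ times the correct embedding, where

$$
\lambda=\frac{e^{\beta_0}-\frac{S-1}{N-1}}{e^{\beta_0}+S-1},\qquad g_0=1,\qquad g_r=\frac{e^{u_r}-1}{e^{u_r}+n-1},\qquad u_r=\beta_r\lambda g_{r-1}.
$$

Write $g=g_h$, and let $\Pi$ be the centering projection of $\mathbb R^V$. Labels are uniform, so the gradient in $W$ is a multiple of $\Pi$ whenever $W$ is. Thus $W=w\Pi/\sqrt{V-1}$ throughout training. With margin $m=wg/\sqrt{V-1}$, the loss is $\mathcal L=\log(1+(V-1)e^{-m})$, and

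$$
\dot w=\frac{(1-e^{-\mathcal L})\,g}{\sqrt{V-1}},\qquad \dot\beta=\frac{(1-e^{-\mathcal L})\,w\,\nabla g}{\sqrt{V-1}}. \tag{10}
$$

All of $w$, $\beta_r$ and $g$ increase. Initially $\lambda\ge1/(2S)$ and $g_r\ge u_r/(2n)$, so $g_{\rm init}\ge(4nS)^{-h}$.

**Attention amplifies the signal.** We claim that $\|\nabla\log g\|\ge2^{-h-2}$ whenever $g\le\frac12$. Direct differentiation gives

$$
\partial_{\beta_0}\log\lambda\ge1-\lambda,\qquad 
\chi_r:=\frac{d\log g_r}{d\log u_r}=\frac{u_r(1-g_r)}{1-e^{-u_r}}\ge\max(1,u_r)(1-g_r).
$$

If $\lambda\le\frac12$, then $\partial_{\beta_0}\log g\ge\chi_h(1-\lambda)\ge\frac14$. Otherwise, take the largest $r\le h$ with $g_{r-1}>\frac12$. Then $g_r,\dots,g_h\le\frac12$, and

$$
\partial_{\beta_r}\log g=\frac{\chi_r\cdots\chi_h}{\beta_r}\ge2^{-h}\lambda g_{r-1}\ge2^{-h-2}.
$$

This proves the claim. By (10), $d\log g/dw=w\|\nabla\log g\|^2$. So while $g\le\frac12$,

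$$
g\ge g_{\rm init}\,e^{cw^2},\qquad\text{and in particular}\qquad w^2\le C\log\tau . \tag{11}
$$

**Proof of Theorem 5(b).** While $\mathcal L\ge\varepsilon$, equation (10) gives $dt\le C_\varepsilon\sqrt{V-1}\,dw/g$. By (11), the part of this period with $g\le\frac12$ lasts at most

$$
\frac{C_\varepsilon\sqrt V}{g_{\rm init}}\int_0^\infty e^{-cw^2}dw\le C_\varepsilon\tau .
$$

In the part with $g>\frac12$, we have $\dot m\ge(1-e^{-\varepsilon})/(4V)$. The loss is at most $\varepsilon$ once $m\ge\log(V/\varepsilon)$, so this part lasts at most $C_\varepsilon V\log V$. Since $V\le n$,

$$
\frac{V\log V}{\tau}\le\frac{\log n}{\sqrt n\,S},
$$

which is bounded and tends to zero as $\tau\to\infty$. The total time is therefore at most $C_\varepsilon\tau$.

It remains to bound the width of the transition. Since $|\partial_m\mathcal L|\le1$, the condition $\mathcal L\le\mathcal L_0-\varepsilon$ implies $m\ge\varepsilon$, that is, $\sqrt{V-1}/g\le w/\varepsilon$. During the transition we thus have $dt\le C_\varepsilon w\,dw$. By (11), its part with $g\le\frac12$ lasts at most $C_\varepsilon\log\tau$. Its remaining part lasts at most $C_\varepsilon V\log V$, as shown above. ∎
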